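# Global Capacity Measures for General Lipschitz Networks via Interval Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** At any width, the capacity of a deep ReLU network is controlled by the norm of the product of its absolute weight matrices. The proofs depend on the special form of the nonlinearity. If units are general Lipschitz functions of $K$ arguments, the standard width-free argument multiplies the sample size by $K$ at each of the $L$ layers. We show that the norm $\mathscr V$ of the product of the layers' *Lipschitz matrices* still controls capacity. Up to the description length of one unit, margin $\gamma$ guarantees generalization once $n\ge(KL\log n)^{O(\log(2\mathscr V/\gamma))}$. The width is absent, and the depth no longer appears in the exponent. The proof repeatedly traps the network between two networks with scalar nonlinearities. Error-correcting codes give a lower bound of $K^{\Omega(\log(\mathscr V/\gamma))}$, so the quasi-polynomial form is necessary. Two further constructions show that the product cannot be replaced by the true interlayer Lipschitz constants, and that the bound on $K$ cannot be replaced by a bound on weight norms.

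## 1 Introduction

The capacity of a deep linear network depends only on the product of its weight matrices. Theisen, Klusowski, Wang, Keskar, Xiong and Socher [1] pursued the same principle for nonlinear networks. Building on the path sampling of Barron and Klusowski [2], they gave margin bounds for positive homogeneous networks in terms of the path variation $\|\prod_\ell|W_\ell|\|_{1,1}$. Their bounds also contain a path complexity $\zeta$, which can be as large as the square root of the width. They asked whether $\zeta$ can be removed, and whether the approach extends to other architectures and to finer measures of sensitivity.

For ReLU networks, peeling [3] removes $\zeta$ [4], and it extends to skip connections and max-type pooling [5]. These results leave open whether the norm of the product is a capacity measure in general or only for a few special activations.

The measure itself makes sense for any architecture. Record the Lipschitz constant of each output of a layer with respect to each of its inputs, and multiply the resulting matrices. This covers multiplicative gates on bounded arguments, softmax over small groups, and subnetworks treated as single units. In the last case the measure takes account of all cancellations inside the subnetwork, which $\prod|W_\ell|$ ignores.

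We show that this product controls capacity at every width, with a quasi-polynomial sample complexity, and that the quasi-polynomial cannot be improved to a polynomial.

### Organization and our contributions

- Section 2 defines the path variation of a general network and reviews what peeling gives.
- Section 3 shows that if every unit is known to accuracy $\delta$, a network with only scalar nonlinearities determines the output to accuracy $0.85\delta$, at any depth.
- Section 4 iterates this to obtain the main results, a metric entropy bound and a margin bound that do not depend on width.
- Section 5 gives a matching lower bound. It also rules out two natural ways of allowing more cancellation. One of them forces a factor almost as large as the worst case of $\zeta$.
- Section 6 lists open questions. Proofs are in the appendices.

## 2 Setup and Background

Inputs lie in $[-1,1]^d$, and one coordinate may be fixed at $1$ to provide biases. Labels are $\pm1$. We write $\mathrm{err}(f)=\mathbb P(\operatorname{sgn}f(x)\ne y)$. For an i.i.d. sample of size $n$, $\widehat{\mathrm{err}}_\gamma(f)$ is the fraction of points with $yf(x)<\gamma$. The letter $C$ denotes absolute constants, which may change between occurrences.

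### 2.1 Lipschitz matrices and the path variation

A *network of arity $K$* is a finite directed acyclic graph with one output. Its sources are input coordinates. Every other unit $v$ has one of two types.

- A *linear unit* computes $h_v=\sum_uw_{vu}h_u$ and may have any number of parents. We put $\lambda_{vu}=|w_{vu}|$.
- A *gate* computes $h_v=\phi_v(h_{u_1},\dots,h_{u_K})$, where $\phi_v(0)=0$ and
$$|\phi_v(a)-\phi_v(b)|\le\sum_{j=1}^K\lambda_{vu_j}|a_j-b_j|.$$

Gates may ignore some arguments. They need not be homogeneous, monotone or smooth. The depth is the length of the longest path. The number of units is unrestricted, and skip connections are allowed.

**Definition 2.1.** Put $\mathscr V_u=1$ at sources and $\mathscr V_v=\sum_u\lambda_{vu}\mathscr V_u$ elsewhere. The *path variation* $\mathscr V$ is the value at the output.

Thus $\mathscr V$ is the sum, over paths, of the product of the $\lambda$'s along the path. In a layered network with Lipschitz matrices $\Lambda_\ell=(\lambda_{vu})$,
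$$\mathscr V=\|\Lambda_L\cdots\Lambda_1\|_{1,1}.$$
If all gates are ReLUs, this is the $1$-path variation of [1].

### 2.2 Normalization and the path distribution

By induction, $|h_v|\le\mathscr V_v$. As in [2, 4], we divide each unit by $\mathscr V_v$. Units with $\mathscr V_v=0$ vanish and are replaced by the zero linear unit. Linear units then satisfy $\sum_u|w_{vu}|\le1$. Each gate becomes a function $\psi:[-1,1]^K\to[-1,1]$ with
$$|\psi(a)-\psi(b)|\le\sum_jp_j|a_j-b_j|,\qquad p_j=\frac{\lambda_{vu_j}\mathscr V_{u_j}}{\mathscr V_v}.\tag{1}$$
The $p_j$ sum to one. They are the transition probabilities of the Markov path distribution.

Gates may be learned, so the complexity of a single gate must be limited.

**Definition 2.2.** Let $\mathcal G$ be a class of functions $[-1,1]^K\to[-1,1]$, each satisfying the inequality in (1) for some probability vector $p$. It has *dimension* $D\ge1$ if, for all $\tau\in(0,1]$, it contains a $\tau$-net in the uniform norm of size at most $(2/\tau)^D$. We write $\mathcal F_L$ for the class of normalized networks of depth at most $L$ with gates in $\mathcal G$.

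A library of $G$ positive homogeneous gates, however complicated, gives $D=2K+\log_2G$ after normalization. Appendix B proves this and treats non-homogeneous gates.

### 2.3 What peeling gives

For ReLU networks with $L$ layers, the Rademacher complexity is at most $\mathscr V\sqrt{2(L\log2+\log2d)/n}$ [4]. The reason is that convex combinations and scalar contractions do not increase it.

For a gate satisfying (1), vector contraction [6] loses a factor of order $\sum_j\sqrt{p_j}$, which can be $\sqrt K$. This leads to a sample complexity of order $K^L(\mathscr V/\gamma)^2$. The loss is real: Theorem 5.1 implies that any Rademacher bound proportional to $\mathscr V/\sqrt n$ needs a factor $(cK)^{(L-1)/2}$, with $c>0$ absolute. A bound that is subexponential in depth therefore needs a different argument and a different rate.

## 3 Interval Refinement and Scalar Approximation

### 3.1 Orienting a single gate

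Consider a gate on a small box. If its range there is nearly as large as (1) allows, it must be nearly linear. Otherwise it shrinks the uncertainty in its arguments. The next lemma combines the two cases in a single inequality.

**Lemma 3.1.** *Let $\psi:[-\delta,\delta]^K\to\mathbb R$ satisfy the inequality in (1), and let $\rho=3\delta/5$. There are $\sigma\in\{\pm1\}^K$ and $A\in\mathbb R$ such that, for all $t\in[-\delta,\delta]^K$ and $s\in\{\pm1\}$,*
$$s\,(\psi(t)-A)\le\sum_jp_j\max(s\sigma_jt_j,\rho).$$

*Proof.* See A.1. ∎

The same $A$ works for both values of $s$. This is what will prevent losses from accumulating with depth.

### 3.2 Envelopes for deep networks

Fix $n$ inputs, and regard each unit as a vector in $[-1,1]^n$. Let $\delta\le1$, and let $\mathcal C$ be a finite $\delta$-cover of $\mathcal F_L$ in the sup norm. Assign to each $h\in\mathcal F_L$ a *center* $c(h)\in\mathcal C$ within $\delta$ of it. Every unit of a network in $\mathcal F_L$ is itself in $\mathcal F_L$, and so has a center.

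Put $\tau=\delta/(20L)$, and assign to each gate a member of the $\tau$-net $\mathcal G_\tau$ within $\tau$ of it. Extend gates to $\mathbb R^K$ by first projecting onto the cube. Write $\kappa(z)=\min(\delta,\max(z,\rho))$.

The *envelope* $U_v(i,s)$ of a unit $v$ is defined for $i\le n$ and $s=\pm1$ as follows. At a source, $U_v(i,s)=s\,h_v(i)$. At a linear unit,
$$U_v(i,s)=\sum_u|w_{vu}|\,U_u(i,s\operatorname{sgn}w_{vu}).\tag{2}$$

At a gate, let $\psi'\in\mathcal G_\tau$ be its net point, with probability vector $p'$. Let $c_1,\dots,c_K$ be the centers of its parents. Apply Lemma 3.1 to $t\mapsto\psi'(c_1(i)+t_1,\dots,c_K(i)+t_K)$ to obtain $\sigma(i)$ and $A(i)$. We make this choice depend only on $\psi'$ and $c_1(i),\dots,c_K(i)$. Set
$$U_v(i,s)=sA(i)+\tau+\sum_jp'_j\,\kappa\Big(U_{u_j}\big(i,s\sigma_j(i)\big)-s\sigma_j(i)\,c_j(i)\Big).\tag{3}$$

**Theorem 3.2.** *For every unit $v$ of a network in $\mathcal F_L$ and every $i$,*
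$$-U_v(i,-1)\le h_v(i)\le U_v(i,+1),\qquad U_v(i,+1)+U_v(i,-1)\le1.7\,\delta.$$

*Proof.* See A.2. ∎

So intervals of length $2\delta$ are refined to intervals of length $1.7\delta$. Once the net point and the $K$ centers at a gate are fixed, (3) uses only translations, scalar contractions and a convex combination. Envelopes can therefore be peeled. Each layer then *adds* a cost for $K$ coarse centers, whereas vector contraction *multiplies* the entire cost.

### 3.3 Comparison to existing techniques

Path sampling [1, 2] and layerwise covering [7] approximate many units in each layer, which is how an effective width enters. Peeling [3, 4] follows a single unit per layer, but is only as good as the available contraction inequality. We alternate the two: a cover at one scale makes peeling possible, and peeling produces a cover at the next scale.

The passage from Rademacher averages to sup-norm covers follows [8]. Propagating upper and lower bounds is familiar from network verification [9]. The dichotomy behind Lemma 3.1 is a relative of the Plotkin bound, by which a large binary code cannot have relative distance much above one half.

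## 4 Covering, Metric Entropy, and Generalization

Let $\mathcal N_\infty(\epsilon,\mathcal F_L,n)$ be the largest sup-norm $\epsilon$-covering number of $\mathcal F_L$ on $n$ inputs.

**Theorem 4.1.** *If $\mathcal G$ has arity $K$ and dimension $D$, then for all $\epsilon\in(0,1)$,*
$$\log\mathcal N_\infty(\epsilon,\mathcal F_L,n)\le(D+\log2d)\,\Big(CKL^3\log^3\frac{3n}{\epsilon}\Big)^{\lceil10\log(1/\epsilon)\rceil}.$$

*Proof.* See A.3. ∎

**Theorem 4.2.** *Fix $\mathcal G$, $L$ and $\eta\in(0,1)$. With probability at least $1-\eta$, the following holds for every network $f$ of depth at most $L$ whose normalized gates lie in $\mathcal G$, and for every $0<\gamma\le\mathscr V=\mathscr V(f)$:*
$$\mathrm{err}(f)\le\widehat{\mathrm{err}}_\gamma(f)+\sqrt{\frac{(D+\log2d)\,(2KL\log3n)^{C\log(2\mathscr V/\gamma)}+8\log(1/\eta)}{n}}.$$

*Proof.* See A.4. ∎

At a fixed normalized margin $\gamma/\mathscr V$, the sample complexity is polynomial in the depth and the arity. It is quasi-polynomial when $\mathscr V/\gamma$ is polynomial in them.

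### 4.1 Comparison to existing generalization bounds

The width-free bounds of [3, 4, 5], and the recent bounds for deep variation spaces [10], concern scalar activations or max-type pooling. When they apply with the same value of $\mathscr V$, they are sharper than ours. For general gates, vector contraction gives $K^L(\mathscr V/\gamma)^2$. To our knowledge, Theorem 4.2 is the first width-free bound for this class that is subexponential in depth.

The theorem also applies to a ReLU network that splits into small subnetworks with few inputs each. Treating each subnetwork as a gate can reduce the path variation by a factor exponential in $L$.

The bounds of [7, 11, 12, 13] use spectral norms or interlayer Jacobians, which account for more cancellation. They also contain the width itself, or Frobenius or entrywise norms of whole layers. For the networks considered here, those norms can grow with the width while $\mathscr V$ stays fixed. Theorem 5.3 shows that Jacobian bounds need a term of this kind.

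## 5 Lower Bounds from Error-Correcting Codes

If networks realize every labeling of $n$ points, any learner needs $\Omega(n)$ examples on some distribution that they classify perfectly. We therefore state lower bounds as shattering results. A related connection between codes and uniform convergence for smooth functions appears in [14].

### 5.1 The quasi-polynomial rate is optimal

**Theorem 5.1.** *For every $K\ge24$ there is a positive homogeneous, piecewise linear gate of arity at most $K$ with the following property. For every $t\ge1$ there are $\lfloor K/12\rfloor^t$ inputs, in dimension at most $tK$, on which every $\pm1$ labeling is computed exactly by a network that uses only this gate and linear units, has depth $t+1$, and has $\mathscr V\le14^t$.*

*Proof.* See A.5. ∎

**Corollary 5.2.** *Consider networks of depth at most $K$ on at most $K^2$ inputs that use one positive homogeneous gate of arity at most $K$. Let $n^*(K,B)$ be the largest number of points they shatter with margin $\mathscr V/B>0$, for the best choice of gate. For $K\ge24$ and $14\le B\le e^K$,*
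$$n^*(K,B)=K^{\Theta(\log B)}.$$

*Proof.* See A.5. ∎

### 5.2 Interlayer Lipschitz constants do not suffice

The product $\Lambda_L\cdots\Lambda_1$ takes absolute values after every layer. One might hope to take them only a few times. For layers $a<b$, let $\Lambda_{b,a}[v,u]$ be the Lipschitz constant of unit $v$ in layer $b$ with respect to unit $u$ in layer $a$, over all states of layer $a$. This matrix dominates the absolute value of every interlayer Jacobian, entry by entry.

**Theorem 5.3.** *Let $t\ge1$ and $q=2^\beta\ge2(t+1)$. There are $\beta$ fixed gates of arity $\beta(q+1)$, and $\lfloor q/(t+1)\rfloor^t$ inputs, on which every $\pm1$ labeling is computed exactly by a layered network with these properties:*

1. *Its depth is $t+1$ and its width is at most $H=\beta(q^t+t)$.*
2. *Every row of every $\Lambda_{b,a}$ sums to at most $e\beta(t+1)$.*

*Proof.* See A.6. ∎

Take $q$ of order $t^m$ for a fixed $m\ge2$. The depth, the arity and all row sums are then polylogarithmic in $H$, yet $H^{1-1/m-o(1)}$ points are shattered. So a bound that is polynomial in these quantities and decays as $n^{-1/2}$ cannot have a width factor $H^\alpha$ with $\alpha<1/2$. The exponent $1/2$ is that of the path complexity $\zeta$ in [1] when the path marginals are uniform.

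### 5.3 Weight norms cannot replace the arity

In a dense ReLU network one would like to treat a few consecutive layers as a single block, and to limit its weight norms instead of its arity. No width-free analogue of Theorem 4.2 holds in that setting.

**Theorem 5.4.** *Let $d\ge2$. Every $F:\{\pm1\}^d\to\{\pm1\}$ is computed exactly by a ReLU network with biases, consisting of $d$ blocks between two linear maps, with these properties:*

1. *Each block has $O(1)$ layers.*
2. *The incoming weights and bias of each unit have $\ell_1$ norm $d^{O(1)}$.*
3. *The product of the Lipschitz matrices of the blocks and the two linear maps has $(1,1)$ norm at most $4d^2+2$.*

*Proof.* See A.7. ∎

Here $2^d$ points are shattered although every listed quantity is polynomial in $d$. The width is doubly exponential, so this theorem does not exclude bounds containing the logarithm of the width.

## 6 Conclusions and Future Directions

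The norm of the product is a width-free capacity measure for networks of arbitrary Lipschitz gates of bounded arity. Homogeneity and coordinatewise structure are not needed for this. They matter for the rate, which is quadratic in $\mathscr V/\gamma$ for ReLUs and quasi-polynomial in general.

**Constant arity.** Our bounds match when $K$ is at least a fixed power of $L\log n$. For constant $K$, the sample complexity might be polynomial in both $L$ and $\mathscr V/\gamma$. Theorem 5.1 shows that its degree would have to be $\Omega(\log K)$.

**Dense blocks of moderate width.** We do not know whether a quasi-polynomial bound holds in the setting of Theorem 5.4 when it may also depend on the logarithm of the width.

## A Proofs of main results

### A.1 Proof of Lemma 3.1

Write $\langle t\rangle=\sum_jp_jt_j$, and apply absolute values and maxima coordinatewise. Let $a$ maximize and $b$ minimize $\psi$ on $Q=[-\rho,\rho]^K$. Define $\nu$ by $\psi(a)-\psi(b)=2\rho-\nu$.

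Choose $\sigma_j$ with $\sigma_j(a_j-b_j)\ge0$. After reflecting coordinates, we may assume that all $\sigma_j=1$. Then (1) gives $\langle a-b\rangle\ge2\rho-\nu$.

For $r,r'\in Q$ we have $|r-b|\le(r+\rho)+(b+\rho)$ and $|a-r'|\le(\rho-a)+(\rho-r')$. Hence
$$\psi(r)-\psi(r')\le\psi(b)-\psi(a)+\langle r-r'\rangle+4\rho-\langle a-b\rangle\le\langle r-r'\rangle+2\nu.$$
By the choice of $a$ and $b$, also $\psi(r)-\psi(r')\le2\rho-\nu$. Averaging the two bounds with weights $1/3$ and $2/3$ eliminates $\nu$:
$$\psi(r)-\psi(r')\le\tfrac13\langle r-r'\rangle+\tfrac43\rho.\tag{4}$$

Now let $t,t'\in[-\delta,\delta]^K$, with projections $r,r'$ onto $Q$. In each coordinate,
$$|t_j-r_j|+\tfrac13r_j+\tfrac23\rho\le\max(t_j,\rho).$$
Indeed, the left side equals $t_j$ if $t_j\ge\rho$, and it is at most $\rho$ if $|t_j|\le\rho$. If $t_j<-\rho$, it is at most $\delta-\rho+\rho/3=\rho$. The same inequality holds for $(-t'_j,-r'_j)$. Together with (1) and (4), this gives
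$$\psi(t)-\langle\max(t,\rho)\rangle\le\psi(t')+\langle\max(-t',\rho)\rangle.$$
Take $A$ to be the supremum of the left side over $t$. ∎

### A.2 Proof of Theorem 3.2

Fix $i$ and omit it. We show by induction that a unit of depth at most $\ell$ satisfies
$$s\,h_v\le U_v(s)\quad(s=\pm1),\qquad\omega_v:=U_v(+1)+U_v(-1)\le\delta+\rho+2\ell\tau.$$
The first claim implies $\omega_v\ge0$. Both claims are clear at sources, and (2) preserves them because $\sum_u|w_{vu}|\le1$.

At a gate, put $t_j=h_{u_j}-c_j\in[-\delta,\delta]$. Then $\max(s\sigma_jt_j,\rho)=\kappa(s\sigma_jt_j)$, so Lemma 3.1 gives
$$s\,h_v\le\tau+sA+\sum_jp'_j\,\kappa(s\sigma_jh_{u_j}-s\sigma_jc_j).$$
Since $\kappa$ is nondecreasing, the right side is at most $U_v(s)$.

For the second claim, note that
$$\kappa(z)+\kappa(z')\le\max(z+z',\delta+\rho).$$
If $z,z'\ge\rho$, then $\kappa$ increases neither. Otherwise one term equals $\rho$ and the other is at most $\delta$. Now add (3) over $s=\pm1$. The terms $sA$ cancel, and the two arguments of $\kappa$ for parent $j$ sum to $\omega_{u_j}$. Therefore
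$$\omega_v\le2\tau+\sum_jp'_j\max(\omega_{u_j},\delta+\rho),$$
which closes the induction. Finally, $\delta+\rho+2L\tau=1.7\delta$. ∎

### A.3 Proof of Theorem 4.1

For a set $I$ of $m\ge1$ indices and a bounded set $T$ of vectors, let
$$\mathcal R_I(T)=\mathbb E\sup_{t\in T}\frac1m\sum_{i\in I}\xi_it_i,$$
where the $\xi_i$ are independent uniform signs. We use three standard facts.

**(F1)** $\mathcal R_I$ is unchanged by translations, coordinate reflections and convex hulls. It is additive over Minkowski sums, and it does not increase when a $1$-Lipschitz function is applied to each coordinate [15, Chapter 26].

**(F2)** If $T_1,\dots,T_N\subset[-B,B]^I$, then
$$\mathcal R_I\Big(\bigcup_kT_k\Big)\le\max_k\mathcal R_I(T_k)+B\sqrt{2\log N/m}.$$
This holds because, by bounded differences, each supremum is sub-Gaussian about its mean with variance proxy $B^2/m$.

**(F3)** Let $T\subset[-3,3]^n$ and $\theta\in(0,1]$. If the fat-shattering dimension of $T$ at scale $\theta/4$ is at most $m_0$, where $m_0\ge1$, then $T$ has a sup-norm $\theta$-cover of log-size at most $Cm_0\log^2(3n/\theta)$ [16, Theorem 12.8].

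Fix $n$ inputs. For a large absolute constant $C_0\ge9$, put
$$\Gamma=\log(3n/\epsilon),\qquad M=C_0KL^3\Gamma^3,\qquad\delta_j=0.9^j,\qquad E_j=(D+\log2d)M^j.$$
Let $J$ be the first index with $\delta_J\le\epsilon$, so that $J\le\lceil10\log(1/\epsilon)\rceil$. For each $j\le J$ we construct a $\delta_j$-cover $\mathcal C_j$ of $\mathcal F_L$ such that
$$\log|\mathcal C_j|\le E_j,\qquad\mathcal R_I(\mathcal C_j)\le5\delta_j\sqrt{E_j/|I|}\quad\text{for all }I.\tag{5}$$
The case $j=J$ is the theorem.

Start with $\mathcal C_0=\{0\}$. Suppose that (5) holds for some $j<J$, and write $\mathcal C,\delta,E$ for $\mathcal C_j,\delta_j,E_j$. Then $\delta>\epsilon$ and $\delta^2E\ge D+\log2d\ge1$.

*Step 1: peeling the envelopes.* Let $\mathcal U_\ell$ be the set of envelopes, built from $\mathcal C$, of normalized networks of depth at most $\ell$. Fix $I$ with $|I|=m$. For $\mathbf s\in\{\pm1\}^I$, write $U[\mathbf s]=(U(i,s_i))_{i\in I}$ and
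$$r_\ell=\max_{\mathbf s}\mathcal R_I(\mathcal U_\ell[\mathbf s]).$$
By Theorem 3.2, all envelopes are bounded by $3$. If the output has center $c$, then also $|U(i,s)-s\,c(i)|\le3\delta$. By (F2), $r_0\le\sqrt{2\log d/m}$.

Divide the networks of depth at most $\ell$ into families according to two pieces of data. The first is the center of the output. The second is the type of the output: a particular source, a linear unit, or a gate with a particular net point and particular parent centers. The number $N$ of families satisfies
$$N\le|\mathcal C|\big(d+1+|\mathcal G_\tau||\mathcal C|^K\big),\qquad\text{so}\qquad\log N\le CKL\Gamma E.$$

Fix $\mathbf s$, and consider the vectors $U[\mathbf s]$ in one family.

- A source gives a single vector, with complexity $0$.
- For linear units, (2) places $U[\mathbf s]$ in the convex hull of $\{0\}\cup\mathcal U_{\ell-1}[\mathbf s]\cup\mathcal U_{\ell-1}[-\mathbf s]$. By (F1) and (F2), the complexity is at most $r_{\ell-1}+5/\sqrt m$.
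- For gates, $p'$, $A(i)$, $\sigma(i)$ and the parent centers are constant across the family. The $k$th summand of (3) is then $p'_k$ times a fixed coordinatewise contraction of a vector in $\mathcal U_{\ell-1}[(s_i\sigma_k(i))_i]$. By (F1), the complexity is at most $r_{\ell-1}$.

To combine the families, write $U[\mathbf s]=\mathbf sc+(U[\mathbf s]-\mathbf sc)$, where $c$ is the output center and products are coordinatewise. The first terms contribute at most $\mathcal R_I(\mathcal C)$. The second terms are bounded by $3\delta$, and within each family they form a translate of a set just considered. By (F2) and (5),
$$r_\ell\le r_{\ell-1}+\frac5{\sqrt m}+5\delta\sqrt{\frac Em}+3\delta\sqrt{\frac{2\log N}m}\le r_{\ell-1}+C\delta\sqrt{\frac{KL\Gamma E}m}.$$
Hence $r_L\le C\delta\sqrt{KL^3\Gamma E/m}$.

*Step 2: a finer cover.* Let $T=\{U(\cdot,+1):U\in\mathcal U_L\}$. If $T$ shatters $I$ at scale $\delta/80$, then $\mathcal R_I(T)\ge\delta/80$. Step 1 then gives $|I|\le CKL^3\Gamma E$. By (F3), $T$ has a $(\delta/20)$-cover of log-size at most $CKL^3\Gamma^3E$. None of these constants depends on $C_0$, so this is at most $E_{j+1}$ when $C_0$ is large.

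By Theorem 3.2, each $h\in\mathcal F_L$ is within $0.85\delta$ of $U(\cdot,+1)-0.85\delta$. Shifting the cover of $T$ by $-0.85\delta$ therefore gives a $0.9\delta$-cover of $\mathcal F_L$. Discard the vectors that cover nothing, and call the result $\mathcal C_{j+1}$.

Each vector in $\mathcal C_{j+1}$ is within $1.9\delta$ of a vector in $\mathcal C$. Applying (F2) to the differences gives
$$\mathcal R_I(\mathcal C_{j+1})\le5\delta\sqrt{E/m}+1.9\delta\sqrt{2E_{j+1}/m}\le4.5\,\delta\sqrt{E_{j+1}/m},$$
because $M\ge9$. This proves (5) for $j+1$. ∎

### A.4 Proof of Theorem 4.2

We use [16, Theorem 10.1]. For a fixed margin $\theta$, the probability that some $g\in\mathcal F_L$ has $\mathrm{err}(g)\ge\widehat{\mathrm{err}}_\theta(g)+u$ is at most
$$2\mathcal N_\infty(\theta/2,\mathcal F_L,2n)\,e^{-u^2n/8}.$$

Apply this for every $k\ge0$, with $\theta=2^{-k}$ and failure probability $\eta/((k+1)(k+2))$. Given $f$ and $\gamma$, take $g=f/\mathscr V$ and choose $k$ with $2^{-k}\le\gamma/\mathscr V<2^{1-k}$. Then $\widehat{\mathrm{err}}_\theta(g)\le\widehat{\mathrm{err}}_\gamma(f)$.

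If $\mathscr V/\gamma\le n$, substitute Theorem 4.1 and absorb the constants into the exponent. If $\mathscr V/\gamma>n$, the claimed bound exceeds $1$. ∎

### A.5 Proofs of Theorem 5.1 and Corollary 5.2

Let $q=\lfloor K/2\rfloor$ and $k=\lfloor q/6\rfloor=\lfloor K/12\rfloor$. A Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}\le2^{-k}$ of the cube. A greedy choice therefore gives a code $\mathrm{Enc}:\{\pm1\}^k\to\{\pm1\}^q$ with distance at least $q/4$. Fix $k$ distinct codewords $a_1,\dots,a_k$ to serve as addresses.

Let $Z_\pm=\{(\mathrm{Enc}(y),a_i):y_i=\pm1\}\subset\{\pm1\}^{2q}$. Distinct points of $Z_+\cup Z_-$ have inner product at most $3q/2$. Define
$$\phi=\phi_+-\phi_-,\qquad\phi_\pm(w)=\frac2q\max_{z\in Z_\pm}\Big(z\cdot w-\tfrac34\|w\|_1\Big)_+.$$
This gate is positive homogeneous and $(7/q)$-Lipschitz in each of its $2q$ arguments. It satisfies $\phi(\mathrm{Enc}(y),a_i)=y_i$.

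The inputs are $(1,a_{i_1},\dots,a_{i_t})$ for $(i_1,\dots,i_t)\in[k]^t$. We compute any $F:[k]^t\to\{\pm1\}$ by induction on $t$. For $t=0$, use a linear unit with weight $\pm1$ on the constant input. For $t\ge1$, let $F_u(i_1,\dots,i_{t-1})$ be coordinate $u$ of $\mathrm{Enc}(F(i_1,\dots,i_{t-1},\cdot))$. Then
$$F=\phi(F_1,\dots,F_q,a_{i_t}).$$
Each step adds one to the depth and multiplies the bound on $\mathscr V$ by $14$. This proves Theorem 5.1.

The lower bound in Corollary 5.2 follows with $t=\lfloor\log_{14}B\rfloor$. For the upper bound, suppose that $n$ points are shattered. Then $\mathcal N_\infty(1/(2B),\mathcal F_K,n)\ge2^n$, and $D=2K$ by Appendix B. Theorem 4.1 gives
$$\log n\le C\log B\cdot\log(K+\log n).$$
Since $\log B\le K$, this forces $\log n\le CK^2$. Substituting back gives $\log n\le C\log B\log K$. ∎

### A.6 Proof of Theorem 5.3

Let $k=\lfloor q/(t+1)\rfloor$. Identify $\mathbb F_q$ with $\{\pm1\}^\beta$, and write addresses $i\in[k]$ with $\beta$ signs. Let $\mathrm{Enc}:\mathbb F_q^k\to\mathbb F_q^q$ be the Reed–Solomon code, which has distance $q-k+1$. Give $(\mathbb R^\beta)^q\times\mathbb R^\beta$ the norm
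$$\|(w,a)\|=\frac1{q-k}\sum_{u=1}^q\|w_u\|_\infty+\|a\|_\infty.$$

The points $(\mathrm{Enc}(y),i)$ are at distance at least $2$ from each other and at least $1$ from the origin. So the map given by $(\mathrm{Enc}(y),i)\mapsto y_i$ and $0\mapsto0$ is $1$-Lipschitz into $(\mathbb R^\beta,\|\cdot\|_\infty)$. Extend each coordinate by McShane's theorem. This gives a $1$-Lipschitz map $\Phi$ on the whole space, whose coordinates are the $\beta$ gates.

The recursion of A.5 now computes any $F:[k]^t\to\mathbb F_q$ by a $q$-ary tree of copies of $\Phi$. The leaves lie in layer $1$ and are signed copies of the constant input. Identity units carry the addresses forward. The output is the first sign of the root symbol, which realizes any $\pm1$ labeling. The depth and width are as stated.

A node of the tree has $q^j$ descendants $j$ levels below it. In the sup norm, it is $(q-k)^{-j}$-Lipschitz in each of them. The total is
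$$\Big(\frac q{q-k}\Big)^j\le(1+1/t)^t\le e.$$
So the tree units of any one layer contribute at most $e\beta$ to a row of $\Lambda_{b,a}$. If $a=0$, the constant input takes their place and contributes at most $e$. Each of the $t$ addresses is read at a single level, so it contributes at most $e\beta$. Rows belonging to identity units sum to $1$. ∎

### A.7 Proof of Theorem 5.4

The construction combines self-correction [17] with small-bias distributions [18]. Let $G_j$ be the group of all functions $\{\pm1\}^j\to\{\pm1\}$ under pointwise multiplication. Its elements act on $x$ through the first $j$ coordinates. Put $\theta=1/(2d)$.

*A small-bias distribution of simple functions.* Identify $\{\pm1\}^j$ with $\mathbb F_2^j$. Choose $r$ uniformly from $\{1,\dots,j+1\}$, and let $Z$ be the zero set of a uniformly random affine map $\mathbb F_2^j\to\mathbb F_2^r$.

For any nonempty $T\subset\mathbb F_2^j$, some value of $r$ has $\alpha=|T|2^{-r}\in(1/4,1/2]$. For that $r$, pairwise independence gives $\mathbb P(|T\cap Z|=1)\ge\alpha-\alpha^2\ge1/8$, as in [19].

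Take independent copies $Z_1,\dots,Z_R$ and independent uniform signs $\xi_1,\dots,\xi_R$. Let $b(x)=\prod_{k:\,x\in Z_k}\xi_k$. Then
$$\mathbb E\prod_{x\in T}b(x)=\mathbb P\big(\text{all }|T\cap Z_k|\text{ are even}\big)\le\Big(1-\frac1{8(d+1)}\Big)^R\le\frac\theta4$$
for some $R=O(d^2)$. The maps $g\mapsto\prod_{x\in T}g(x)$ are exactly the nontrivial characters of $G_j$. By Parseval's identity, every $w\in[-1,1]^{G_j}$ therefore satisfies
$$\mathbb E_g\big|\mathbb E_bw_{gb}-\mathbb E_{g'}w_{g'}\big|\le\theta/4,\tag{6}$$
where $g$ and $g'$ are uniform on $G_j$.

Each $b$ is a parity of conjunctions of parities. Each of these operations is a piecewise linear function of a signed sum of bits. So on Boolean inputs, $b$ is computed by a ReLU network of constant depth with polynomial $\ell_1$ norms. Off the cube, $b$ denotes the output of that network.

*The blocks.* Let $[z]$ denote clipping to $[-1,1]$, and put
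$$z\star z'=\tfrac12\big(|z+z'|-|z-z'|\big)=\operatorname{sgn}(zz')\min(|z|,|z'|).$$
This operation is $1$-Lipschitz in each argument. It equals $zz'$ when one argument is $\pm1$ and the other lies in $[-1,1]$.

For $0\le j<d$, block $j$ maps $(x,h)\in\mathbb R^d\times\mathbb R^{G_j}$ to $(x,h')\in\mathbb R^d\times\mathbb R^{G_{j+1}}$. It first computes
$$\bar x_i=[2x_i],\qquad u_g=\mathbb E_b\big([h_{gb}]\star b(\bar x)\big),$$
$$\mu=\Big(\mathbb E_g|u_g|-\theta-2\sum_i(1-|x_i|)_+\Big)_+,\qquad\hat g=\Big[\frac4\theta\,\mathbb E_{g'}\big(u_{g'}\star u_{gg'}\big)\Big].$$
For $y\in G_{j+1}$, let $y_\pm\in G_j$ be its restrictions to $x_{j+1}=\pm1$. The block outputs
$$h'_y=\mu\star\Big(\tfrac12(\hat y_++\hat y_-)+\bar x_{j+1}\star\tfrac12(\hat y_+-\hat y_-)\Big).$$
All expectations here are finite convex combinations. So the block is a ReLU network of constant depth with polynomial $\ell_1$ norms.

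*What a block computes.* We claim that for **all** real $(x,h)$,
$$h'_y=\mu\cdot y(\operatorname{sgn}x).\tag{7}$$
This is clear if $\mu=0$, so suppose that $\mu>0$. Since $|u_g|\le1$, we have $\mu\le1$ and every $|x_i|>1/2$. Thus $\bar x=\operatorname{sgn}x$.

Put $w_g=[h_g]\,g(\bar x)$ and $z=\mathbb E_gw_g$. Then $u_g\,g(\bar x)=\mathbb E_bw_{gb}$, so (6) gives
$$\mathbb E_g|u_g-z\,g(\bar x)|\le\theta/4.$$
Because $\mu>0$, it follows that $|z|\ge3\theta/4$. It also follows that, for every $g$,
$$\big|\mathbb E_{g'}(u_{g'}\star u_{gg'})-|z|\,g(\bar x)\big|\le\theta/2.$$
Hence $\hat g=g(\bar x)$ for every $g$, which proves (7).

*The Lipschitz matrices.* For each $b$, the element $gb$ is uniform when $g$ is. So $\mu$, and hence $h'_y$, is $|G_j|^{-1}$-Lipschitz in each $h_g$. As a function of $x_i$, the expression (7) vanishes on $[-1/2,1/2]$ and has slope at most $2$ in absolute value on either side. Thus the row of $h'_y$ has total at most $1$ on $h$ and at most $2d$ on $x$.

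*The whole network.* The first linear map copies $x$ and uses the constant input to form $h=(1,-1)\in\mathbb R^{G_0}$. For Boolean $x$, if $h_g=a\,g(x)$ with $\theta\le a\le1$, then $u_g=a\,g(x)$ and $\mu=a-\theta$. By induction, $h_g=(1-j\theta)\,g(x)$ after $j$ blocks. The last linear map outputs $2h_F=F(x)$.

The path variation of the $h$ coordinates starts at $1$ and grows by at most $2d$ per block. The product therefore has norm at most $2(1+2d^2)$. ∎

## B Gate classes mentioned in the main text

**Homogeneous gates.** Let $\phi$ be positive homogeneous with constants $\lambda_j$, and omit the arguments with $\lambda_j=0$. Its normalizations are
$$\psi_p(t)=\phi(p_1t_1/\lambda_1,\dots,p_Kt_K/\lambda_K),$$
where $p$ is a probability vector. They satisfy $\|\psi_p-\psi_{p'}\|_\infty\le\|p-p'\|_1$. The simplex contains a $\tau$-net in $\ell_1$ of size at most $(3/\tau)^K\le(2/\tau)^{2K}$. So a library of $G$ such gates has dimension $2K+\log_2G$.

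**General gates.** Suppose that all nonzero $\mathscr V_u$ lie in $[1/R,R]$, with $R\ge16$. Multiplying each parent's variation by a factor in $[e^{-\alpha},e^\alpha]$ changes the normalized gate by at most $2(e^\alpha-1)$ in the uniform norm. A logarithmic grid of scales therefore gives a $\tau$-net of size $G(C\log R/\tau)^K$. So a library of $G$ arbitrary Lipschitz gates has dimension $O(K\log\log R+\log G)$.
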